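# LOCUS: A Local-Cover Algorithm That Attains the Exact Noise Threshold for Universe Size Estimation in Multi-View Data Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fusing observations from several views requires knowing how many distinct items they show. The CLEAR algorithm of Fathian et al. provably finds this number, the universe size, if the noise preserves every degree of the association graph and each observation has fewer errors than half the size of the smallest cluster. This paper determines how far such a guarantee can be pushed. Suppose that an observation in a cluster of size $c$ has at most $\epsilon c$ wrong or missing associations, and that $c$ is known up to a relative error $\delta$, for instance from the observed degree. We find the exact threshold on $\epsilon$ for every $\delta$. It tends to $2/3$ as $\delta\to0$, equals $3/5$ at $\delta=1/5$, exceeds $1/2$ for all $\delta<1/3$, and equals $1/3$ from there on. A linear program of polynomial size attains the threshold, although the associations themselves cannot in general be recovered once $\epsilon\ge1/2$. Above the threshold, the same program achieves the best approximation factor available to any estimator. We also remove degree preservation from the guarantee for CLEAR's own estimator.

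## I. Introduction

In multi-view data association, noisy matches between pairs of views are merged into clusters, one for each physical item. The number $m$ of clusters is called the universe size. Many matching algorithms need it as an input, and in map fusion it is the number of landmarks in the final map.

Fathian, Khosoussi, Tian, Lusk and How [1] estimate $m$ by counting the eigenvalues of a normalized Laplacian that lie below $1/2$. Their guarantee [1, Prop. 3] says that the count is correct under two hypotheses:

- the noise changes no vertex degree;
- $e_{\max}<c_{\min}/2$, where $e_{\max}$ is the largest number of errors at a vertex and $c_{\min}$ is the smallest cluster size.

The first hypothesis is very strong. It reveals the cluster size $c_i$ of every vertex, and then $m=\sum_i1/c_i$ however many errors there are. We ask what remains true when cluster sizes are known only approximately, or not at all.

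### A. Related Work

Earlier guarantees fall into three groups.

The first group assumes random noise. Chen, Guibas and Huang [2] recover $m$ from a spectral gap when views and corruptions are drawn independently. Sharper recovery results such as [3], [4] concern full permutations, for which $m$ is known. None of these results covers worst-case errors.

The second group treats adversarial errors in multi-view matching. Besides [1], it includes the work of Li, Shi and Lerman [5], who separate clean from corrupted pairs of views but give no guarantee for an estimate of $m$.

The third group studies clustering with an error budget at each vertex. The closest result is due to Abu-Khzam [6, Thm. 2]. If the insertion and deletion budgets sum to less than half the minimum cluster size, then tests on common neighbors determine the clusters, and hence their number. Similar tests are used in min-max correlation clustering [7], [8]. No method that counts clusters by identifying them can pass the error rate $1/2$ (Example 1). In certain random models, Rush et al. [9] give evidence that counting communities is no easier than finding them. The two tasks separate in our setting.

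Our algorithm borrows two ideas. Listing clusters by sampling followed by purification is adapted from Balcan et al. [10]. The linear program imposes local consistency in the style of Sherali and Adams [11], and its analysis reads a fractional solution as an exact solution on a finite cover, as Vontobel and Koetter [12] do for codes. Turning the gap of a relaxation into a lower bound for all algorithms is in the spirit of Raghavendra [13], although our lower bound is unconditional.

### B. Our Contributions

1. We determine the exact noise threshold for the universe size and attain it in polynomial time (Theorem 2). For example, degrees may change by 20% and each vertex may have $0.59\,c_i$ errors, where $c_i$ is the size of its own cluster. To our knowledge, no earlier worst-case guarantee passes the rate $1/2$ without exact knowledge of cluster sizes.
2. We show that at every error rate below $1$, the same algorithm approximates $m$ within the best possible factor (Theorem 1).
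3. We prove that the estimator of [1] needs no degree preservation, and that it reaches the optimal threshold when nothing is known about cluster sizes (Proposition 2).

### Outline

Sections II and III set up the problem. Section IV describes the algorithm, and Section V illustrates it. Section VI states the guarantees. All proofs are in the Appendix.

## II. Notation and Definitions

The observations form a set $\mathcal V$ of $l$ vertices, divided into views. An *association graph* is a simple undirected graph on $\mathcal V$ in which each vertex has no neighbor in its own view and at most one in any other view. A *ground truth* is an association graph that is a disjoint union of cliques, called *clusters*. Its number of clusters is $m$.

The observed association graph is $\tilde{\mathcal G}$. Let $\mathcal N_i$ consist of $i$ and its neighbors in $\tilde{\mathcal G}$, and let $K_i$ be the cluster of $i$. Put

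$$c_i=|K_i|,\qquad \tilde c_i=|\mathcal N_i|,\qquad e_i^+=|\mathcal N_i\setminus K_i|,\qquad e_i^-=|K_i\setminus\mathcal N_i|.$$

The number of errors at $i$ is $e_i=e_i^++e_i^-$. We call $\tilde c_i=c_i+e_i^+-e_i^-$ the *degree* of $i$, so degrees count the vertex itself. Symmetric difference is written $\triangle$.

Throughout, $\epsilon,\delta\in[0,1)$ are fixed rational numbers, and

$$\gamma=\frac{1-\epsilon}{2},\qquad \rho=\frac{1+\delta}{1-\delta},\qquad R=\left\lfloor\frac{1+\epsilon}{1-\epsilon}\right\rfloor. \tag{1}$$

## III. Problem Formulation

### A. Estimation-Based Formulation

An *input* consists of $\tilde{\mathcal G}$ and a positive rational *size hint* $s_i$ for each vertex.

**Definition 1.** A nonempty set $S\subseteq\mathcal V$ is *admissible* if

$$|\mathcal N_i\triangle S|\le\epsilon|S|\quad\text{and}\quad\bigl|s_i-|S|\bigr|\le\delta|S|\qquad\text{for all } i\in S. \tag{2}$$

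A ground truth is *compatible* with the input if all its clusters are admissible, that is, if $e_i\le\epsilon c_i$ and $|s_i-c_i|\le\delta c_i$ for all $i$.

**Remark 1.** The *degree hints* $s_i=\tilde c_i$ need no side information. With them, the hypotheses of [1, Prop. 3] imply compatibility for $\epsilon=1/2$ and every $\delta$. Since $|\tilde c_i-c_i|\le e_i$, degree hints with $\delta=\epsilon$ add no assumption to the error bound. Other hints are also natural. If every item appears in at least two thirds of the $n$ views, then $s_i=4n/5$ is valid with $\delta=1/5$, whatever the degrees are.

**Problem 1.** Given an input that has a compatible ground truth, estimate the universe size of that ground truth.

Define the *ambiguity* $\Gamma=\Gamma(\epsilon,\delta)$ as the supremum of $m/m'$, where $m$ and $m'$ are the universe sizes of two ground truths compatible with a common input. Problem 1 can always be solved exactly if and only if $\Gamma=1$.

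### B. Partition-Based Formulation

The ambiguity can be described without reference to a graph.

**Lemma 1.** If two admissible sets $S,T$ intersect, then

$$|S\cap T|\ge\gamma\,(|S|+|T|)\quad\text{and}\quad\rho^{-1}\le|S|/|T|\le\rho. \tag{3}$$

Any nonempty sets that satisfy (3) also satisfy

$$|S\cap T|\ge\max\left\{\frac{1-\epsilon}{1+\epsilon},\ \frac{1-\epsilon}{1+\delta}\right\}|T|. \tag{4}$$

**Definition 2.** Partitions $\mathcal P,\mathcal Q$ of a nonempty finite set are *confusable* if (3) holds whenever $S\in\mathcal P$ and $T\in\mathcal Q$ intersect.

**Proposition 1.** The ambiguity $\Gamma$ is the supremum of $|\mathcal P|/|\mathcal Q|$ over all confusable pairs.

## IV. The Local Covers for Universe Size (LOCUS) Algorithm

The algorithm receives an input and the parameters $\epsilon,\delta$. Let $t=\lceil8/\gamma^3\rceil$.

• **Step 1.** For each $c\in\{1,\dots,l\}$ and each tuple $(w_1,\dots,w_t)\in\mathcal V^t$, set $\tau_i=(\tilde c_i+\gamma c)/2$ and compute

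$$Z=\Bigl\{i:\ \frac ct\,\bigl|\{j:w_j\in\mathcal N_i\}\bigr|\ge\tau_i\Bigr\},\qquad S=\{i:\ |\mathcal N_i\cap Z|\ge\tau_i\}.$$

• **Step 2.** Let $\mathcal F$ be the family of admissible sets among the sets $S$ obtained in Step 1.

• **Step 3.** For each $T\in\mathcal F$, compute the set $\Pi(T)$ of its *local covers*. A local cover of $T$ is a family $\pi\subseteq\mathcal F$ of pairwise disjoint sets, each intersecting $T$, whose union contains $T$. By (4), it has at most $R$ members.

• **Step 4.** Return the optimal value $m^\star$ of the linear program

$$
\begin{aligned}
\underset{y,\,z\,\ge\,0}{\text{minimize}}\quad&\sum_{S\in\mathcal F}y_S\\
\text{subject to}\quad&\sum_{\pi\in\Pi(T)}z_{T,\pi}=1&&(T\in\mathcal F),\\
&\sum_{\pi\in\Pi(T):\,S\in\pi}z_{T,\pi}=y_S&&(S,T\in\mathcal F,\ S\cap T\ne\emptyset).
\end{aligned}\tag{5}
$$

One can read $y_S$ as the probability that $S$ is a cluster, and $z_{T,\cdot}$ as the distribution of the family of clusters that intersect $T$. The algorithm never rounds these variables to a set of associations.

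## V. Numerical Examples

In both examples every vertex is in its own view, and the hints are the degrees.

**Example 1.** Let $\tilde{\mathcal G}$ be the graph of the three-dimensional cube, and take $\epsilon=1/2$ and $\delta=1/10$. Each of the three pairs of opposite faces is a compatible ground truth, with $c_i=\tilde c_i=4$ and $e_i^+=e_i^-=1$. Hence the associations cannot be recovered.

The normalized Laplacian of [1] has eigenvalues $0,\frac12,\frac12,\frac12,1,1,1,\frac32$. No cutoff has exactly two eigenvalues below it. Thus no choice of spectral threshold, and no eigengap rule, returns $m=2$.

The admissible sets are the six faces, and Lemma 2 below shows that all are listed. A face has three local covers: itself, and the two pairs of opposite faces that cross it. The constraints in (5) therefore give opposite faces a common weight and make the three weights sum to $1$. Every feasible point has value $2$.

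**Example 2.** Let $\tilde{\mathcal G}$ consist of two triangles joined by a perfect matching, and take $\epsilon=\delta=1/3$. Every degree is $4$. The two triangles form a compatible ground truth with $c_i=3$ and $e_i=1$. So does a single cluster, with $c_i=6$ and $e_i=2$. Here the universe size is not determined.

## VI. Theoretical Justifications

Fix an input and any compatible ground truth, with $m$ clusters.

### A. Steps 1 and 2: Listing the Clusters

**Lemma 2.** Every cluster of the ground truth belongs to $\mathcal F$.

The list may contain other sets as well. Example 1 shows that they cannot always be told apart from the true clusters.

### B. Steps 3 and 4: Relaxation and Lifting

A feasible point of (5) is only required to be consistent locally. It nevertheless gives an actual partition once every true cluster is replicated.

**Lemma 3.** For every rational feasible point $(y,z)$ of (5), there are an integer $N\ge1$ and confusable partitions $\mathcal P,\mathcal Q$ with $|\mathcal P|=Nm$ and $|\mathcal Q|=N\sum_Sy_S$.

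By Proposition 1, any error made by the relaxation therefore yields another input on which an error of the same ratio is unavoidable.

**Theorem 1.** For all rational $\epsilon,\delta\in[0,1)$, the output of LOCUS satisfies

$$m^\star\le m\le\Gamma(\epsilon,\delta)\,m^\star.$$

No estimator, whatever its running time, has this guarantee with a smaller factor. Moreover, $\Gamma\le\min\{\rho,R\}$, and $\Gamma=R$ if $\rho\ge R$. In particular, if one assumes only $e_i\le\epsilon c_i$, then the optimal factor is exactly $\lfloor(1+\epsilon)/(1-\epsilon)\rfloor$.

### C. Exact Recovery of the Universe Size

It remains to decide when $\Gamma=1$. For $\delta=0$ this always holds, because $\rho=1$. For $\delta>0$, define

$$
\theta(\delta)=
\begin{cases}
(2-\delta)/3, & 0<\delta\le 1/5,\\[2pt]
1-2\delta, & 1/5\le\delta\le\sqrt5-2,\\[2pt]
\dfrac{1-2\delta+5\delta^2}{(1+\delta)^2}, & \sqrt5-2\le\delta<1/3,\\[8pt]
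1/3, & 1/3\le\delta<1.
\end{cases}\tag{6}
$$

This function decreases continuously from $2/3$ to $1/2$ on $(0,1/3)$ and then jumps to $1/3$. The following is our main result.

**Theorem 2.** Let $\epsilon\in[0,1)$ and $\delta\in(0,1)$ be rational.

(a) If $\epsilon<\theta(\delta)$, then LOCUS returns exactly $m$ whenever $e_i\le\epsilon c_i$ and $|s_i-c_i|\le\delta c_i$ for all $i$.

(b) If $\epsilon>\theta(\delta)$, then some input is compatible with two ground truths of different universe sizes. If $\delta\le1/5$ or $\delta\ge1/3$, this happens already at $\epsilon=\theta(\delta)$ and with degree hints.

**Remark 2.** In the terms of [1, Prop. 3], part (a) replaces $\tilde c_i=c_i$ by $|\tilde c_i-c_i|\le\delta c_i$ for any $\delta<1/3$. It also replaces $c_{\min}$ by $c_i$, and $1/2$ by the larger constant $\theta(\delta)$.

The limit $2/3$ is optimal even if errors are measured against $c_{\min}$. In the construction for (b) with $\delta\le1/5$, all cluster sizes are within a factor $\rho$ of each other. Hence $e_{\max}\le\rho\,\theta(\delta)\,c_{\min}$, and $\rho\,\theta(\delta)\to2/3$ as $\delta\to0$.

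### D. The Spectral Estimator

Let $\tilde L$ be the Laplacian of $\tilde{\mathcal G}$, and let $\tilde C=\operatorname{diag}(\tilde c_i)$. The estimate $\tilde m$ of [1] is the number of eigenvalues of $\tilde C^{-1/2}\tilde L\tilde C^{-1/2}$ that are less than $1/2$.

**Proposition 2.** If $3e_i^++e_i^-<c_i$ for all $i$, then $\tilde m\ge m$. If $e_i^++3e_i^-\le c_i$ for all $i$, then $\tilde m\le m$.

When degrees are preserved, $e_i^+=e_i^-$, and both conditions follow from $e_i<c_i/2$. This contains [1, Prop. 3], and Example 1 shows that the constant is sharp for this estimator. For arbitrary degrees, both conditions follow from $e_i<c_i/3$. By Example 2, no estimator can do better in that setting.

### E. Computational Complexity

Step 1 makes $l^{t+1}$ choices, so $|\mathcal F|\le l^{t+1}$. Each member of $\mathcal F$ has at most $(|\mathcal F|+1)^R$ local covers. The coefficients of (5) lie in $\{0,\pm1\}$, and rational linear programs can be solved exactly in polynomial time [14]. LOCUS is therefore deterministic and, for hints of polynomial bit length, runs in time $l^{O((1-\epsilon)^{-4})}$.

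In the range of Theorem 2(a), the exponent is bounded by an absolute constant. This constant is large, and we do not claim that LOCUS is practical.

## VII. Conclusion

With approximate knowledge of cluster sizes, the universe size survives more noise than the associations or the spectral gap do. We found its exact threshold and gave one polynomial-time estimator that is optimal on both sides of it.

Two questions remain. One is whether the threshold can be reached at a practical cost. The other concerns $1/5<\delta<1/3$, where our counterexamples use hints other than the degrees. If only degree hints are allowed, our results place the threshold in that range between $\theta(\delta)$ and $3/5$.

## Appendix

**Blow-ups.** The following construction is used twice. Take finitely many *cells* with positive rational weights $x_f$, and symmetric rational *densities* $\sigma_{ff'}\in[0,1]$ between distinct cells. Choose a positive integer $b$ such that every $b\sigma_{ff'}$ is an integer. Then choose a positive integer $M$ such that every $Mx_f$ is a multiple of $b$.

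Replace cell $f$ by a clique on $Mx_f$ vertices, and label these with the residues modulo $b$, each used equally often. Join vertices of distinct cells $f,f'$ when the sum of their labels, reduced to $\{0,\dots,b-1\}$, is less than $b\sigma_{ff'}$. Every vertex of $f$ then has exactly $\sigma_{ff'}Mx_{f'}$ neighbors in $f'$.

Give each vertex its own view. The result is an association graph, and every partition of its vertices defines a ground truth. Sizes, degrees, hints and error counts in a blow-up are stated in units of $M$.

**Proof of Lemma 1.** Take $i\in S\cap T$. By (2),

$$|S|+|T|-2|S\cap T|=|S\triangle T|\le|\mathcal N_i\triangle S|+|\mathcal N_i\triangle T|\le\epsilon(|S|+|T|).$$

Also $(1-\delta)|S|\le s_i\le(1+\delta)|T|$, and the same holds with $S$ and $T$ exchanged. This proves (3).

Substituting $|S|\ge|S\cap T|$ into the first inequality of (3) gives $|S\cap T|\ge\frac{\gamma}{1-\gamma}|T|=\frac{1-\epsilon}{1+\epsilon}|T|$. Substituting $|S|\ge|T|/\rho$ gives $|S\cap T|\ge\gamma(1+\rho^{-1})|T|=\frac{1-\epsilon}{1+\delta}|T|$. ∎

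**Proof of Proposition 1.** By Lemma 1, two ground truths compatible with one input form a confusable pair.

Conversely, let $\mathcal P,\mathcal Q$ be confusable. Form the blow-up whose cells are the nonempty sets $S\cap T$ with $S\in\mathcal P$ and $T\in\mathcal Q$, weighted by cardinality. Use density $\gamma$ between distinct cells that lie in a common part of $\mathcal P$ or of $\mathcal Q$, and density $0$ otherwise.

Consider a vertex in the cell $S\cap T$, and put $p=|S|$, $q=|T|$, $x=|S\cap T|$. Since $1-\gamma=\epsilon+\gamma$, its number of errors relative to the blow-up of $\mathcal P$ is

$$(1-\gamma)(p-x)+\gamma(q-x)=\epsilon p+\gamma(p+q)-x\le\epsilon p.$$

In the same way, it has at most $\epsilon q$ errors relative to $\mathcal Q$. Give it the hint $(1+\delta)\min\{p,q\}$. By (3), this is at least $(1-\delta)\max\{p,q\}$, so the hint is valid for both sizes. The two blown-up partitions are thus compatible with one input, and they have $|\mathcal P|$ and $|\mathcal Q|$ clusters. ∎

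**Proof of Lemma 2.** Fix a cluster $K$, and consider Step 1 with $c=|K|$. Every vertex $i$ satisfies

$$|\mathcal N_i\cap K_i|=\tfrac12(\tilde c_i+c_i-e_i)\ge\tfrac12\tilde c_i+\gamma c_i.$$

In particular, fewer than $\tilde c_i/2$ elements of $\mathcal N_i$ lie outside $K_i$. Therefore

$$|\mathcal N_i\cap K|\ge\tau_i+\frac{\gamma c}2\quad(i\in K),\qquad|\mathcal N_i\cap K|<\tau_i-\frac{\gamma c}2\quad(i\notin K). \tag{7}$$

Let $x_i=|\mathcal N_i\cap K|/c$. Because adjacency is symmetric,

$$\sum_{i\in\mathcal V}x_i(1-x_i)\le\sum_{i\in K}(1-x_i)+\sum_{i\notin K}x_i=\frac1c\sum_{w\in K}e_w\le\epsilon c.$$

Draw $w_1,\dots,w_t$ independently and uniformly from $K$, and let $\bar x_i$ be the fraction of them in $\mathcal N_i$. It has mean $x_i$ and variance $x_i(1-x_i)/t$. By (7), $i\in Z\triangle K$ implies $|\bar x_i-x_i|\ge\gamma/2$. Chebyshev's inequality gives

$$\mathbb E\,|Z\triangle K|\le\frac{4}{t\gamma^2}\sum_ix_i(1-x_i)\le\frac{4\epsilon c}{t\gamma^2}<\frac{\gamma c}{2}.$$

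Hence some tuple has $|Z\triangle K|<\gamma c/2$. For this tuple, $|\mathcal N_i\cap Z|$ and $|\mathcal N_i\cap K|$ differ by less than $\gamma c/2$ for every $i$, so (7) gives $S=K$. Since $K$ is admissible, Step 2 keeps it. ∎

**Proof of Lemma 3.** Let $N$ be a common denominator of all coordinates of $(y,z)$, and write $[N]=\{1,\dots,N\}$. We build two partitions of $\mathcal V\times[N]$. The first, $\mathcal P$, consists of the $Nm$ sets $K\times\{j\}$, where $K$ is a true cluster and $j\in[N]$.

Each true cluster $K$ lies in $\mathcal F$ by Lemma 2. By the first constraint of (5), we can assign to each $j\in[N]$ a local cover $\pi_{K,j}\in\Pi(K)$ so that each $\pi$ is used exactly $Nz_{K,\pi}$ times. If $S\in\mathcal F$ intersects $K$, the second constraint shows that

$$J(S,K)=\{j:\ S\in\pi_{K,j}\}$$

has exactly $Ny_S$ elements. This number does not depend on $K$. Let $j_k(S,K)$ be the $k$th smallest element of $J(S,K)$, and define

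$$S^{(k)}=\bigcup_{K:\,K\cap S\ne\emptyset}(S\cap K)\times\{j_k(S,K)\},\qquad1\le k\le Ny_S.$$

Consider a point $(i,j)$ with $i\in K$. It lies in $S^{(k)}$ exactly when $i\in S$, $S\in\pi_{K,j}$, and $k$ is the rank of $j$ in $J(S,K)$. Exactly one member of $\pi_{K,j}$ contains $i$, so exactly one pair $(S,k)$ qualifies. The sets $S^{(k)}$ therefore form a partition $\mathcal Q$ with $N\sum_Sy_S$ parts.

Finally, $|S^{(k)}|=|S|$ and $|K\times\{j\}|=|K|$. If these two parts intersect, their intersection is $(S\cap K)\times\{j\}$. Since $S$ and $K$ are admissible, Lemma 1 gives (3). ∎

**Proof of Theorem 1.** Set $y_S=1$ for the true clusters and $y_S=0$ otherwise. For each $T\in\mathcal F$, put all the weight of $z_{T,\cdot}$ on the family of true clusters that intersect $T$. By Lemma 2, this is a feasible point of value $m$. Hence $m^\star\le m$.

The feasible region is a nonempty rational polytope, so it has a rational optimal point. Applying Lemma 3 and Proposition 1 to that point gives $m\le\Gamma m^\star$.

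Suppose an estimator always returns a number $\mu$ with $\mu\le m\le\Gamma'\mu$. If two ground truths of sizes $m,m'$ are compatible with one input, then $m\le\Gamma'\mu\le\Gamma'm'$. Thus $\Gamma'\ge\Gamma$.

Now let $\mathcal P,\mathcal Q$ be confusable, and let $\mathcal P(v),\mathcal Q(v)$ denote the parts containing $v$. By (3),

$$|\mathcal P|=\sum_v\frac1{|\mathcal P(v)|}\le\rho\sum_v\frac1{|\mathcal Q(v)|}=\rho\,|\mathcal Q|.$$

By (4), each part of $\mathcal Q$ intersects at most $R$ parts of $\mathcal P$, so $|\mathcal P|\le R|\mathcal Q|$. This proves $\Gamma\le\min\{\rho,R\}$.

If $\rho\ge R$, partition a set of $R$ elements into singletons, and also into a single part. These partitions are confusable because $\gamma(R+1)\le1$, so $\Gamma=R$.

For the last claim, use degree hints with $\delta=\epsilon$, as in Remark 1. Then $\rho\ge R$, and LOCUS attains the factor $R$. No smaller factor is possible, since an ambiguous input stays ambiguous when its hints are discarded. ∎

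**Proof of Theorem 2.** If $\delta\ge1/3$, then $\epsilon<1/3$ gives $R=1$, so (a) follows from Theorem 1. Example 2 gives (b).

Assume from now on that $0<\delta<1/3$. Put

$$r=\rho-1=\frac{2\delta}{1-\delta}\in(0,1),\qquad\lambda=\frac\epsilon\gamma,\qquad g=\frac{1+r^2}{(1+r)^2}=\frac{1-2\delta+5\delta^2}{(1+\delta)^2}.$$

Since $\epsilon=\lambda/(\lambda+2)$, the numbers $\epsilon-g$ and $\lambda-(r+1/r)$ have the same sign. We record three comparisons:

- $1-2\delta-g=2\delta(1-4\delta-\delta^2)/(1+\delta)^2$, which is nonnegative exactly when $\delta\le\sqrt5-2$.
- $(2-\delta)/3\le1-2\delta$ exactly when $\delta\le1/5$.
- If $\delta\ge1/5$, then $r\ge1/2$, and so $g\le5/9<(2-\delta)/3$.

Together they give

$$\theta(\delta)=\min\Bigl\{\frac{2-\delta}3,\ \max\{1-2\delta,\ g\}\Bigr\}. \tag{8}$$

*Part (a).* Let $\epsilon<\theta(\delta)$. By Theorem 1 and Proposition 1, it suffices to show that confusable partitions $\mathcal P,\mathcal Q$ have the same number of parts.

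Form the bipartite graph with sides $\mathcal P$ and $\mathcal Q$ in which intersecting parts are adjacent. It has no isolated nodes. Since $\epsilon<(2-\delta)/3$, inequality (4) shows that a nonempty intersection contains more than a third of each of its two parts. Every node therefore has at most two neighbors, and the components are cycles and paths. Cycles and single edges have equally many nodes on both sides. It remains to exclude a path component with $k\ge2$ edges.

Let $x_1,\dots,x_k$ be the sizes of the intersections along such a path, and set $x_0=x_{k+1}=0$. Edge $j$ joins parts of sizes $p_j=x_{j-1}+x_j$ and $p_{j+1}=x_j+x_{j+1}$. For this edge, (3) is equivalent to

$$x_{j-1}+x_{j+1}\le\lambda x_j,\qquad\rho^{-1}\le p_{j+1}/p_j\le\rho. \tag{9}$$

At the two ends of the path, the second condition gives

$$x_2\le rx_1,\qquad x_{k-1}\le rx_k.$$

Hence $x_2\le\frac r{1+r}p_2=\frac{2\delta}{1+\delta}p_2$, whereas (4) gives $x_2\ge\frac{1-\epsilon}{1+\delta}p_2$. It follows that $\epsilon\ge1-2\delta$. By (8), we must then have $\epsilon<g$, that is, $\lambda<r+1/r$.

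If $x_j\le rx_{j-1}$ for some $2\le j<k$, then (9) yields

$$x_{j+1}\le\lambda x_j-x_j/r\le rx_j.$$

By induction, $x_k\le rx_{k-1}\le r^2x_k$. This is impossible because $r<1$.

*Part (b) for $1/5<\delta<1/3$.* Here $\epsilon>\max\{1-2\delta,g\}$ and $r>1/2$. Let $\eta=\lambda-r-1/r>0$, and define

$$u_1=r,\qquad u_j=\min\{1,\ \lambda-1/u_{j-1}\}\quad(j\ge2).$$

For $u\in[r,1]$ we have $u+1/u\le r+1/r$. By induction, $u_j\in[r,1]$ and $u_j\ge\min\{1,u_{j-1}+\eta\}$. So the sequence is nondecreasing, and $u_h=1$ for some $h\ge2$.

Put $x_1=1$ and $x_{j+1}=u_jx_j$ for $1\le j\le h$. Then $x_{h+1}=x_h$. Extend the sequence to length $2h$ by $x_{2h+1-j}=x_j$, and set $x_0=x_{2h+1}=0$.

We verify (9), and by symmetry we may assume $j\le h$. For $j=1$, we have $x_2=r\le\lambda$ and $p_2/p_1=\rho$. For $2\le j\le h$, the first condition reads $1/u_{j-1}+u_j\le\lambda$, which holds by definition. For the second condition, note that $\epsilon>1-2\delta$ gives $1+\lambda=\frac{1+\epsilon}{1-\epsilon}>\frac2r$. Thus

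$$1+u_2=\min\{2,\ 1+\lambda-1/r\}\ge1/r,$$

and consequently

$$1\ge\frac{p_{j+1}}{p_j}=\frac{1+u_j}{1+1/u_{j-1}}\ge\frac{1+u_2}{1+1/r}\ge\frac1{1+r}=\rho^{-1}.$$

Scale the rational numbers $x_j$ to integers, and take disjoint sets $X_1,\dots,X_{2h}$ of these sizes. The partitions

$$\{X_1,\ X_2\cup X_3,\ \dots,\ X_{2h-2}\cup X_{2h-1},\ X_{2h}\},\qquad\{X_1\cup X_2,\ \dots,\ X_{2h-1}\cup X_{2h}\}$$

are confusable and have $h+1$ and $h$ parts. Proposition 1 gives $\Gamma>1$.

*Part (b) for $0<\delta\le1/5$.* It suffices to treat $\epsilon=(2-\delta)/3$ with degree hints. Put

$$p=1+\delta,\qquad q=1-\delta,\qquad\alpha=\frac p3,\qquad\beta=q-\alpha=\frac{2-4\delta}3.$$

Direct calculation gives

$$\alpha\le\beta,\qquad\alpha+\beta/2=\epsilon,\qquad\beta+\delta\alpha=\epsilon q.$$

Choose an integer $h\ge2$ such that $\Delta=(\beta-\alpha)/(h-1)\le\delta\alpha$. Take three identical chains, each with $2h$ cells of weights

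$$x_{2j-1}=\alpha+(j-1)\Delta,\qquad x_{2j}=\beta-(j-1)\Delta\qquad(1\le j\le h).$$

All weights lie in $[\alpha,\beta]$. The end cells $1$ and $2h$ have weight $\alpha$, and cells $2$ and $2h-1$ have weight $\beta$. Define two partitions.

- $\mathcal Q$ pairs cells $2j-1$ and $2j$ in each chain. It has $3h$ parts, each of weight $q$.
- $\mathcal P$ pairs cells $2j$ and $2j+1$ for $1\le j<h$, giving parts of weight $q+\Delta$. It also has two *hubs* of weight $p$, formed by the three first cells and by the three last cells. It has $3h-1$ parts.

Form the blow-up with density $q/2$ between cells of one hub, $p/2$ between an end cell and its neighbor in the chain, and $1/2$ between all other consecutive cells of a chain. All remaining densities are zero. We check that both partitions are compatible with this graph.

A vertex in an end cell has degree $\alpha+\alpha q+\beta p/2=pq$. This differs from $p$ by $\delta p$ and from $q$ by $\delta q$. Since $p+q=2$, its error counts relative to $\mathcal P$ and $\mathcal Q$ are, respectively,

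$$2\alpha\Bigl(1-\frac q2\Bigr)+\frac{\beta p}2=\epsilon p,\qquad\alpha q+\beta\Bigl(1-\frac p2\Bigr)=\epsilon q.$$

Now take a vertex in any other cell, of weight $x$. The two adjacent cells have weights $q-x$ and $q+\Delta-x$. If both densities are $1/2$, its degree is $q+\Delta/2$, and its error count relative to either partition is

$$q-x+\Delta/2\le\beta+\Delta/2.$$

At most one of the two adjacent cells is an end cell. In that case the degree rises by $\delta\alpha/2$, and each error count changes by $\pm\delta\alpha/2$. So both error counts are at most $\beta+\delta\alpha=\epsilon q$. The degree and both cluster sizes lie in $[q,\,q+\delta\alpha]$, an interval of length at most $\delta q$.

Thus (2) holds with degree hints for every part of $\mathcal P$ and of $\mathcal Q$. The two ground truths have universe sizes $3h-1$ and $3h$. All their cluster sizes lie in $[q,p]$, as used in Remark 2. ∎

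**Proof of Proposition 2.** Let $P$ and $\tilde P$ be the adjacency matrices of the ground truth and of $\tilde{\mathcal G}$, each plus the identity, and let $E=\tilde P-P$. Then $\tilde L=\tilde C-\tilde P$. By Sylvester's law of inertia, $\tilde m$ is the largest dimension of a subspace on which

$$f(x)=x^\top(\tilde C-2\tilde L)x=x^\top(2\tilde P-\tilde C)x$$

is positive definite.

Suppose $x$ is constant on every cluster. Only edges between different clusters contribute to $x^\top\tilde Lx$, and $(x_i-x_j)^2\le2x_i^2+2x_j^2$. Therefore

$$f(x)\ge\sum_i(\tilde c_i-4e_i^+)\,x_i^2=\sum_i(c_i-3e_i^+-e_i^-)\,x_i^2.$$

Under the first hypothesis, $f$ is positive definite on this $m$-dimensional space. Hence $\tilde m\ge m$.

Suppose instead that $x$ sums to zero on every cluster, so that $Px=0$. The matrix $E$ is symmetric with absolute row sums $e_i$, so $x^\top Ex\le\sum_ie_ix_i^2$. Therefore

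$$f(x)\le\sum_i(2e_i-\tilde c_i)\,x_i^2=\sum_i(e_i^++3e_i^--c_i)\,x_i^2.$$

Under the second hypothesis, $f\le0$ on this space of dimension $l-m$. Every subspace of dimension greater than $m$ meets it in a nonzero vector, so $\tilde m\le m$. ∎
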